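# The worst-case termination time of the extragradient method for weakly sharp monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the extragradient method with constant step size $\lambda$ for monotone, $L$-Lipschitz variational inequalities in Hilbert space whose solution set is weakly sharp with modulus $\alpha$. Let $\rho\ge1$ bound the initial distance to the solution set in units of $\alpha\lambda$, and let $\varepsilon=1-\lambda^2L^2$. For $0<\lambda\le1/L$, the worst-case number of iterations needed to reach a solution is, up to absolute constant factors,
$$\rho+\varepsilon^{-1}\ln(1+\varepsilon\rho^2),$$
where the second term means $\rho^2$ when $\lambda=1/L$. In particular, the method still terminates at the critical step size $1/L$, where the worst case is quadratic. For fixed $\lambda L<1$ the worst case is $(1+o(1))\rho$ as $\rho\to\infty$, and for every $\lambda L>1$ the method can fail to converge. The lower bounds hold already for cocoercive operators in dimension at most three. We also give upper bounds linear in the initial distance for the Forward–Backward–Forward method with $\lambda<1/L$ and for Popov's method with $\lambda<1/(2L)$.

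**Keywords** Variational inequality · Extragradient method · Weak sharpness · Finite convergence · Critical step size

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15

## 1 Introduction

Variational inequalities (VIs) give a common language for constrained optimization, complementarity and saddle point problems (Facchinei and Pang 2003). When the operator is monotone and Lipschitz continuous, the basic tool for solving them is the extragradient method of Korpelevich (1976). Its close relatives are the Forward–Backward–Forward (FBF) method of Tseng (2000), the subgradient extragradient method of Censor et al. (2011) and the method of Popov (1980). The classical convergence theory of the extragradient method requires $\lambda<1/L$. This is unavoidable in general: for $F(x)=Lx$ on the whole space and $\lambda=1/L$, the iterates never move.

Weak sharpness allows such methods to stop at an exact solution. The notion was developed by Burke and Ferris (1993) for minimization and by Marcotte and Zhu (1998) for VIs. For the proximal point method in convex minimization, finite termination and the resulting fixed progress per step are classical (Ferris 1991; Bertsekas 2015, Sect. 5.1). Matsushita and Xu (2014) proved finite termination of the extragradient method in Hilbert spaces. Al-Homidan et al. (2016) gave iteration bounds, quadratic in the initial distance, for the proximal point and gradient projection methods. Rates of convergence under sharpness were obtained by Nan et al. (2023) for a variance-reduced extragradient method on compact sets, and by Vankov et al. (2023) for a stochastic Popov method.

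The closest work is Trinh et al. (2022). Let $C^*$ be the solution set, $\alpha$ its modulus of weak sharpness, and
$$q=\lambda L,\qquad \rho=\frac{\operatorname{dist}(x_0,C^*)}{\alpha\lambda}.$$
Their Theorem 3.1 states that, for a monotone $L$-Lipschitz operator and $q<1$, the extragradient method reaches $C^*$ within
$$1+\frac{6\rho^2}{1-q}\tag{1}$$
iterations. Their tightness example is solved in one step, so it does not determine how the worst case depends on $\rho$ or on $q$.

In this paper we determine both dependences. For $s\ge0$ define
$$\Lambda_\gamma(s)=\frac{\ln(1+\gamma s)}{\gamma}\quad(\gamma>0),\qquad \Lambda_0(s)=s.$$
Let $W(\rho,q)$ be the supremum of the first index $k$ with $x_k\in C^*$. It is taken over all monotone, $L$-Lipschitz problems that are weakly sharp with modulus $\alpha$, with $\lambda L=q$ and $\operatorname{dist}(x_0,C^*)\le\rho\alpha\lambda$. We prove that, for all $\rho>0$ and $0<q\le1$,
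$$\max\Big\{\rho,\ q^2\Lambda_{1-q^2}\big(\rho^2/12000\big)\Big\}\ \le\ W(\rho,q)\ \le\ \Big\lceil\rho+\Lambda_{1-q^2}\big(600\rho^2\big)\Big\rceil.\tag{2}$$
The two sides agree up to an absolute factor for $\rho\ge1$. We have not optimized this factor.

For fixed $q<1$, the linear growth comes from retaining a term that the classical estimate discards, as is also done by Nan et al. (2023) and Vankov et al. (2023). That argument degenerates as $q\to1$. The main new ingredients concern this limit. The first is a decrease of the squared distance that is uniform in $q\le1$, obtained by testing sharpness at points that the algorithm never visits. The second is a family of spiralling trajectories which shows that the slowdown near $q=1$ really occurs. To our knowledge, neither termination at $q=1$ nor the order in (2) was known.

Section 2 collects the preliminary results, and Sect. 3 proves (2). Section 4 treats the FBF and subgradient extragradient methods, and shows that FBF need not terminate at $q=1$. Section 5 treats Popov's method. Section 6 compares the estimates numerically.

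## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\to H$. The problem VI$(C,F)$ asks for $x^*\in C$ with $\langle F(x^*),z-x^*\rangle\ge0$ for all $z\in C$. Its solution set is denoted by $C^*$. The mapping $F$ is

- *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$;
- *$L$-Lipschitz* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$;
- *$1/L$-cocoercive* if $\|F(x)-F(y)\|^2\le L\langle F(x)-F(y),x-y\rangle$ for all $x,y$.

The third property implies the first two. If $F$ is monotone and continuous, then $C^*$ is closed and convex.

The metric projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_C(x),z-P_C(x)\rangle\le0\qquad(x\in H,\ z\in C).\tag{3}$$
Moreover, $p\in C^*$ if and only if $p=P_C(p-\lambda F(p))$, for any $\lambda>0$.

Write $T$ and $N$ for tangent and normal cones. Following Marcotte and Zhu (1998) and Al-Homidan et al. (2016), we call $C^*$ *weakly sharp with modulus $\alpha>0$* if
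$$\langle F(x^*),v\rangle\ge\alpha\|v\|\qquad\text{for all }x^*\in C^*,\ v\in T_C(x^*)\cap N_{C^*}(x^*).$$

**Assumption A** The mapping $F$ is monotone and $L$-Lipschitz on $C$, and $C^*$ is nonempty and weakly sharp with modulus $\alpha$.

Taking $x^*=P_{C^*}(z)$ and $v=z-x^*$, and using monotonicity, we get
$$\langle F(z),z-P_{C^*}(z)\rangle\ge\alpha\operatorname{dist}(z,C^*)\qquad(z\in C).\tag{4}$$
As in Trinh et al. (2022), our upper bounds use weak sharpness only through (4). The solution need not be unique, and $F$ need not be constant on $C^*$.

Replacing $C$ by $C/(\alpha\lambda)$ and $F$ by $z\mapsto F(\alpha\lambda z)/\alpha$ divides all iterates of the methods below by $\alpha\lambda$. We may therefore work in *normalized units*:
$$\lambda=\alpha=1,\qquad L=q,\qquad \operatorname{dist}(x_0,C^*)=\rho.$$
Lemmas 2.1, 2.2, 3.1 and 3.2 are stated under Assumption A in these units, and all upper bounds are proved in them. We write $d_n=\operatorname{dist}(x_n,C^*)$.

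The first lemma is a VI form of the normal cone description of weak sharp minima in Burke and Ferris (1993).

**Lemma 2.1** *Let $x\in H$, $p=P_{C^*}(x)$, $d=\|x-p\|$ and $z\in C$. Then*
$$\langle F(z),z-p\rangle\ge0,\qquad d\,\langle F(z),z-p\rangle\ge\langle x-p,z-p\rangle.\tag{5}$$
*Consequently, $\langle F(z),z-p\rangle\ge t\,(d-\|x-z\|)$ for every $t\in[0,1]$.*

*Proof* Monotonicity gives $\langle F(z),z-p\rangle\ge\langle F(p),z-p\rangle\ge0$. For $0<s\le1$, put $z_s=p+s(z-p)$ and $p_s=P_{C^*}(z_s)$, so that $\|z_s-p_s\|\le s\|z-p\|$. We use, in order, (3) for $C^*$, (4), the Lipschitz property, and $\langle F(p),p_s-p\rangle\ge0$:
$$\begin{aligned}
s\langle x-p,z-p\rangle&\le\langle x-p,z_s-p_s\rangle\le d\,\langle F(z_s),z_s-p_s\rangle\\
&\le d\,\langle F(p),z_s-p_s\rangle+dqs^2\|z-p\|^2\\
&\le ds\,\langle F(p),z-p\rangle+dqs^2\|z-p\|^2.
\end{aligned}$$
Dividing by $s$, letting $s\to0$ and using monotonicity gives (5). The last assertion is clear if $d=0$. Otherwise it follows from (5) and $\langle x-p,z-p\rangle\ge d^2-d\|x-z\|$. □

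**Lemma 2.2** *Let $x,f\in H$ and $z=P_C(x-f)$. If $z\notin C^*$, then*
$$1<\operatorname{dist}(x,C^*)+\|F(z)-f\|.$$

*Proof* Put $p=P_{C^*}(x)$, $\bar z=P_{C^*}(z)$ and $v=(z-\bar z)/\|z-\bar z\|$. By (4), $\langle F(z),v\rangle\ge1$. By (3), applied first to $C$ and then to $C^*$,
$$\langle f,v\rangle\le\langle x-z,v\rangle=\langle x-p,v\rangle+\langle p-\bar z,v\rangle-\|z-\bar z\|<\|x-p\|.$$
Subtracting the two inequalities proves the claim. □

The next lemma converts one-step estimates into iteration counts.

**Lemma 2.3** *Let $\gamma\in[0,1]$, $K\ge1$ and $a_0,\dots,a_k>0$. Suppose that for every $n<k$:*

*(i) $a_n^2-a_{n+1}^2\ge1/K$;*

*(ii) if $\gamma>0$, then $a_n^2-a_{n+1}^2\ge2ta_n-t^2/\gamma$ for all $t\in[0,1]$.*

*Then $k<a_0+\Lambda_\gamma(eKa_0^2)$.*

*Proof* With the convention $1/0=\infty$, consider the concave function
$$\Phi(s)=\sqrt s+\int_0^s\min\Big\{K,\frac1{\gamma\tau}\Big\}\,d\tau.$$
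Put $D_n=a_n^2-a_{n+1}^2$. We claim that $\Phi'(a_n^2)D_n\ge1$.

If $\gamma a_n\le1$, then (i) and (ii) with $t=\gamma a_n$ give $D_n\ge\max\{1/K,\gamma a_n^2\}$, and the claim follows.

Otherwise $r=1/(\gamma a_n)<1$ and $\gamma a_n^2>1$, so $\Phi'(a_n^2)=(\frac12+r)/a_n$. Taking $t=1$ in (ii) gives $D_n\ge(2-r)a_n$. The claim follows because $(\frac12+r)(2-r)\ge1$.

By concavity, $\Phi(a_{n+1}^2)\le\Phi(a_n^2)-1$. Since $\Phi(a_k^2)>0$, we obtain $k<\Phi(a_0^2)$.

For $\gamma=0$ the integral equals $Ks$. For $\gamma>0$, put $u=\gamma Ks$. The integral equals $u/\gamma$ if $u\le1$, and $(1+\ln u)/\gamma$ if $u>1$. In all cases it is at most $\Lambda_\gamma(eKs)$. □

## 3 Extragradient method

Given $x_0\in C$ and $\lambda>0$, the extragradient method is
$$y_n=P_C(x_n-\lambda F(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda F(y_n)).$$
Throughout this section, $\varepsilon=1-q^2$. We begin with the classical estimate, keeping two terms that are usually dropped.

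**Lemma 3.1** *Let $x,f\in H$, $y=P_C(x-f)$, $x^+=P_C(x-F(y))$ and $p\in C^*$. Then $b:=\langle x-f-y,\,y-x^+\rangle\ge0$, and*
$$\|x-p\|^2-\|x^+-p\|^2\ge2\langle F(y),y-p\rangle+2b+\|x-y\|^2-\|f-F(y)\|^2.\tag{6}$$

*Proof* By (3), $b\ge0$ and $\langle x-x^+,x^+-p\rangle\ge\langle F(y),x^+-p\rangle$. Hence the left side of (6) is at least
$$\|x-x^+\|^2+2\langle F(y),y-p\rangle-2\langle F(y),y-x^+\rangle.$$
Now substitute
$$\|x-x^+\|^2=\|x-y\|^2+\|y-x^+\|^2+2b+2\langle f,y-x^+\rangle,$$
and use $\|y-x^+\|^2+2\langle f-F(y),y-x^+\rangle\ge-\|f-F(y)\|^2$. □

Apply (6) with $x=x_n$, $f=F(x_n)$ and $p=P_{C^*}(x_n)$, and write $r_n=\|x_n-y_n\|$. For $q<1$, Lemma 2.1 gives
$$d_n^2-d_{n+1}^2\ge2t(d_n-r_n)+\varepsilon r_n^2\ge2td_n-t^2/\varepsilon\qquad(0\le t\le1).\tag{7}$$
For fixed $d_n$, this guarantees no decrease in the limit $q\to1$. The following lemma supplies one.

**Lemma 3.2** *If $q\le1$ and $d_n\ge1/4$, then $d_n^2-d_{n+1}^2\ge1/220$.*

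*Proof* Write $x,y,x^+,d$ for $x_n,y_n,x_{n+1},d_n$, and translate so that $P_{C^*}(x)=0$. Put
$$g=x-x^+,\qquad \Delta=\|x\|^2-\|x^+\|^2,\qquad \varphi=\langle F(y),y\rangle,$$
$$\sigma=\|x-y\|^2-\|F(x)-F(y)\|^2.$$
Let $b$ be as in Lemma 3.1 with $f=F(x)$. Then $\varphi,b,\sigma\ge0$ and
$$d_n^2-d_{n+1}^2\ge\Delta\ge2\varphi+2b+\sigma.\tag{8}$$

*Step 1: an upper estimate on the segment $[y,x^+]$.* For $0<\kappa\le1$, set
$$\theta=\frac{\kappa}{1+\kappa}\le\frac12,\qquad z=(1-\theta)y+\theta x^+\in C,\qquad M=(1-\theta)F(y)+\theta F(x).$$
Apply the identity
$$\|u-(1-\theta)a-\theta a'\|^2=(1-\theta)\|u-a\|^2+\theta\|u-a'\|^2-\theta(1-\theta)\|a-a'\|^2$$
to $(u,a,a')=(F(z),F(y),F(x))$ and to $(u,a,a')=(z,y,x)$. Since $F$ is nonexpansive and $z-(1-\theta)y-\theta x=-\theta g$, we obtain
$$\|F(z)-M\|^2\le\theta^2\|g\|^2+\theta(1-\theta)\sigma.\tag{9}$$

Next, (3) and $0\in C$ give
$$\langle F(y),x^+\rangle\le\langle g,x^+\rangle=\tfrac12(\Delta-\|g\|^2),$$
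$$\langle x-F(x)-y,z\rangle=\langle x-F(x)-y,y\rangle-\theta b\ge-\theta b.$$
Together with the identity $\theta(x-y)=\kappa(x-z-\theta g)$, these inequalities yield
$$\langle M,z\rangle\le(1-\theta)^2\varphi+\frac{\theta(1-\theta)}2(\Delta-\|g\|^2)+\theta^2b+\kappa\langle x-z-\theta g,z\rangle.\tag{10}$$

Let $v=F(z)-M-\kappa\theta g$. By the Cauchy–Schwarz inequality and (9),
$$\|v\|^2\le(1+\kappa)\big(\|F(z)-M\|^2+\kappa\theta^2\|g\|^2\big)\le\kappa^2\|g\|^2+\theta\sigma.$$
Therefore
$$\langle v,z\rangle-\kappa\|z\|^2\le\frac{\|v\|^2}{4\kappa}\le\frac\kappa4\|g\|^2+\frac{1-\theta}4\sigma.$$
Adding this to (10), we get
$$\langle F(z)-\kappa x,z\rangle\le\Big[(1-\theta)^2\varphi+\theta^2b+\frac{1-\theta}4\sigma\Big]+\frac{\theta(1-\theta)}2(\Delta-\|g\|^2)+\frac\kappa4\|g\|^2.$$
By (8) and $\theta\le1/2$, the bracket is at most $(1-\theta)^2\Delta/2$. Multiplying by $2/(1-\theta)=2(1+\kappa)$ gives
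$$\Delta\ge\mu(\kappa)\|g\|^2+2(1+\kappa)\langle F(z),z\rangle-2\kappa\langle x,y+\kappa x^+\rangle,\tag{11}$$
where
$$\mu(\kappa)=\kappa\Big(\frac1{1+\kappa}-\frac{1+\kappa}2\Big).$$

*Step 2: testing sharpness at two points.* The function $\mu(\kappa)/\kappa$ is decreasing. It equals $7/30$ at $\kappa=1/5$ and $1/70$ at $\kappa=2/5$. Fix $\kappa=1/(20d)\le1/5$. Then $\mu(\kappa)\ge\kappa^2$ and $\mu(2\kappa)\ge0$.

Inequality (11) and the first part of (5) give
$$\Delta\ge\kappa^2\|g\|^2-2\kappa\langle x,y+\kappa x^+\rangle.$$
Inequality (11) with $2\kappa$ in place of $\kappa$, and the second part of (5), give
$$\Delta\ge2\Big(\frac1d-2\kappa\Big)\langle x,y+2\kappa x^+\rangle=36\kappa\langle x,y+2\kappa x^+\rangle.$$
Divide the second inequality by $18$ and add it to the first. The terms containing $y$ cancel, and
$$\frac{19}{18}\Delta\ge\kappa^2\big(\|g\|^2+2\langle x,x^+\rangle\big)=\kappa^2(2d^2-\Delta)\ge\frac1{200}-\frac{\Delta}{25}.$$
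Since $\frac{19}{18}+\frac1{25}<\frac{11}{10}$, we conclude that $\Delta\ge1/220$. □

We can now prove the upper bound in (2).

**Theorem 3.1** *Let Assumption A hold and let $0<\lambda\le1/L$. Put $\varepsilon=1-\lambda^2L^2$ and $\rho=\operatorname{dist}(x_0,C^*)/(\alpha\lambda)$. Then the extragradient iterates satisfy $x_k\in C^*$ for every integer*
$$k\ge\rho+\Lambda_\varepsilon(600\rho^2).\tag{12}$$

*Proof* Once the iterates reach $C^*$, they stay constant. Suppose that $x_k\notin C^*$, so that $d_0,\dots,d_k>0$. Fix $n<k$ and let $p=P_{C^*}(x_n)$.

By (5) and (6), $\|x_{n+1}-p\|\le d_n$. Since $p=P_C(p-F(p))$, we also have $\|y_n-p\|\le(1+q)d_n\le2d_n$. Lemma 2.2 with $z=x_{n+1}$ and $f=F(y_n)$ now gives
$$1<d_n+\|x_{n+1}-y_n\|\le4d_n.$$
Thus Lemma 3.2 applies for every $n<k$. Together with (7), it verifies the hypotheses of Lemma 2.3 with $a_n=d_n$, $\gamma=\varepsilon$ and $K=220$. As $220e<600$, we obtain $k<\rho+\Lambda_\varepsilon(600\rho^2)$. □

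**Remark 3.1** For $q<1$ and $\rho\ge2$, the right side of (12) is at most $(\rho+\ln(1+600\rho^2))/(1-q)$, which is smaller than $6\rho^2/(1-q)$. So (12) improves (1) throughout this range. Unlike (1), it stays bounded as $q\to1$.

We turn to the lower bound. We prescribe a trajectory and then extend the operator to the whole space by the theorem of Kirszbraun (1934): *a nonexpansive map from a subset of $\mathbb R^m$ into $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^m$.* This way of interpolating cocoercive operators is used by Ryu et al. (2020) and, for the extragradient method, by Gorbunov et al. (2022).

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put
$$C_0=\Big\{(w,h):h\ge\tfrac25\|(w,h)\|\Big\},\qquad \omega=\frac{-1+6i}{1+6i}.$$
Then $|\omega|=1$, and $C_0$ is the closed convex cone given by $h\ge0$ and $21h^2\ge4|w|^2$. The trajectories below rotate around its axis and descend slowly.

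**Lemma 3.3** *Let $\frac78\le q\le\frac{21}{20}$, $\delta>0$ and $m\in\mathbb N\cup\{\infty\}$. Let $h_n\ge3$ for $0\le n\le m$, and put $\eta_n=2+\delta+(1-q)h_n$ and $j_n=q\eta_n-2$. Suppose that, for all $n,l<m$,*
$$h_{n+1}=h_n-j_n,\qquad j_n\ge0,\qquad h_n-\eta_n\ge\tfrac12,\qquad \delta\,(h_n-\eta_n-j_l)\ge20.\tag{13}$$
*Then there is a $1/q$-cocoercive $F:\mathbb R^3\to\mathbb R^3$ with the following properties. The solution set of VI$(C_0,F)$ is $\{0\}$, and it is weakly sharp with modulus $1/5$. The extragradient method with $\lambda=1$ and $x_0=(1+6i,h_0)$ produces*
$$x_n=\big((1+6i)\omega^n,h_n\big),\qquad0\le n\le m.$$

*Proof* Define $x_n$ by this formula, and let $y_n=((3+3i)\omega^n,\eta_n)$ for $n<m$. Since $h_n\ge3$ and $\eta_n\ge2/q\ge40/21$, all these points lie in $C_0$. For $n<m$, prescribe
$$\begin{aligned}
F(0)&=(0,\tfrac12),\\
F(x_n)&=x_n-y_n=\big((-2+3i)\omega^n,\ h_n-\eta_n\big),\\
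F(y_n)&=x_n-x_{n+1}=\big(2\omega^n,\ j_n\big).
\end{aligned}$$
The corresponding values of $G(z)=qz-F(z)$ are
$$G(0)=(0,-\tfrac12),\qquad G(x_n)=(\xi\omega^n,2+\delta),\qquad G(y_n)=(\zeta\omega^n,2),$$
where $\xi=(q+2)+(6q-3)i$ and $\zeta=(3q-2)+3qi$. In the given range of $q$ we have $|\xi|^2\le21$, $|\zeta|^2\le12$, and
$$A:=\operatorname{Re}\big((-2+3i)\bar\xi\big)=16q-13\ge1,\qquad B:=\operatorname{Re}(2\bar\zeta)=6q-4\ge\tfrac54.$$

Cocoercivity means that $Q(z,z'):=\langle F(z)-F(z'),G(z)-G(z')\rangle\ge0$. By (13),
$$\begin{aligned}
Q(x_n,x_l)&=A|\omega^n-\omega^l|^2\ge0,\\
Q(y_n,y_l)&=B|\omega^n-\omega^l|^2\ge0,\\
Q(x_n,0)&=A+(h_n-\eta_n-\tfrac12)(\tfrac52+\delta)\ge0,\\
Q(y_n,0)&=B+\tfrac52(j_n-\tfrac12)\ge0,\\
Q(x_n,y_l)&\ge A+B-\sqrt{13}\,|\zeta|-2|\xi|+\delta(h_n-\eta_n-j_l)\\
&\ge\tfrac94-\sqrt{156}-2\sqrt{21}+20>0.
\end{aligned}$$
These inequalities say that $I-\frac2qF$ is nonexpansive on the prescribed points. In particular, coinciding points receive the same value. Let $U$ be a nonexpansive extension of this map to $\mathbb R^3$. Then $F=\frac q2(I-U)$ is $1/q$-cocoercive and takes the prescribed values.

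For $z=(w,h)\in C_0$,
$$\langle F(z),z\rangle\ge\langle F(0),z\rangle=h/2\ge\|z\|/5.$$
Hence $0$ is the only solution, and it is weakly sharp with modulus $1/5$. Finally, $x_n-F(x_n)=y_n\in C_0$ and $x_n-F(y_n)=x_{n+1}\in C_0$. So the method follows the stated trajectory. □

**Theorem 3.2** *Each of the following statements holds for some problem in dimension at most three that satisfies Assumption A, with $\lambda L=q$, a $1/L$-cocoercive operator and a unique solution.*

*(a) Given $0<q\le1$ and $\rho>0$, there is a starting point with $\operatorname{dist}(x_0,C^*)\le\rho\alpha\lambda$ from which the extragradient method needs at least*
$$\max\{\rho,\ q^2\Lambda_\varepsilon(\rho^2/12000)\}$$
*iterations to reach the solution.*

*(b) Given $q>1$, there is a starting point from which all extragradient iterates stay at the same positive distance from the solution.*

*Proof* (a) For $C=[0,\infty)$, $F\equiv1$, $\lambda=\alpha=1$ and $x_0=\rho$, we have $x_n=\max\{\rho-n,0\}$. This settles the case in which the maximum equals $\rho$.

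We may therefore assume that $\Lambda_\varepsilon(\rho^2/12000)>\rho$. Since $\ln(1+s)\le\min\{s,\sqrt s,4s^{1/4}\}$, it follows that
$$\rho>12000,\qquad \varepsilon<1/12000,\qquad \varepsilon^3\rho^2<1.\tag{14}$$
In particular $q\ge7/8$. Put $\beta=1-q$, so that $\beta\le\varepsilon\le2\beta$, and set
$$h_0=\frac\rho6,\qquad r=\sqrt{1+\frac{\beta h_0^2}{40}},\qquad \bar h=\frac{h_0}{1+r},\qquad \delta=\frac{40}{\bar h}.$$
From $r\le1+h_0\sqrt{\beta/40}$ and (14), we get
$$\frac1{\bar h}\le\frac2{h_0}+\sqrt{\frac\beta{40}}<\frac1{40},\qquad \frac{\beta h_0}{\bar h}\le2\beta+\frac{\beta^{3/2}h_0}{\sqrt{40}}<\frac14.$$
Thus $\bar h\ge40$, $\delta\le1$ and $\beta h_0\le\bar h/4$.

Define $h_{n+1}=h_n-j_n$, with $\eta_n$ and $j_n$ as in Lemma 3.3. Explicitly, $j_n=q\delta+\beta(qh_n-2)$. As long as $\bar h\le h_n\le h_0$, we have
$$q\delta\le j_n\le\delta+\beta h_n\le1+\bar h/4.\tag{15}$$
So there is a first index $m\ge1$ with $h_m<\bar h$, and $h_m\ge\frac34\bar h-1\ge3$. For $n,l<m$,
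$$h_n-\eta_n-j_l=qh_n-2-\delta-j_l\ge\tfrac78\bar h-4-\tfrac14\bar h\ge\bar h/2.$$
Hence (13) holds. Lemma 3.3 provides a problem with $\lambda=1$, $\alpha=1/5$, $L=q$ and $x_m\notin C^*$. Its starting point satisfies
$$\|x_0\|^2=37+\rho^2/36\le(\rho/5)^2.$$

It remains to estimate $m$. If $q=1$, then $\bar h=h_0/2$ and $j_n=\delta$, so
$$m>\frac{h_0-\bar h}{\delta}=\frac{\rho^2}{5760}.$$
If $q<1$, then (15) gives $\delta+\beta h_{n+1}\ge q(\delta+\beta h_n)$ for $n<m$. Therefore
$$q^{-m}>\frac{\delta+\beta h_0}{\delta+\beta\bar h}=\frac{r}{1+\frac{r-1}{r+1}}=\frac{1+r}2.$$
Squaring and using $r\ge1$, we find
$$q^{-2m}>\frac{3+r^2}4=1+\frac{\beta\rho^2}{5760}\ge1+\frac{\varepsilon\rho^2}{12000}.$$
Since $\ln(q^{-2})\le\varepsilon/q^2$, we conclude that $m>q^2\Lambda_\varepsilon(\rho^2/12000)$.

(b) Cocoercivity is preserved when $L$ is increased, so we may assume $1<q\le21/20$. Take
$$m=\infty,\qquad \delta=\sqrt{20(q-1)},\qquad h_n=\frac2q+\sqrt{\frac{20}{q-1}}\quad\text{for all }n.$$
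Then $\eta_n=2/q$, $j_n=0$, $h_n-\eta_n\ge20$ and $\delta(h_n-\eta_n)=20$. Lemma 3.3 applies and gives $\|x_n\|^2=37+h_0^2$ for all $n$. □

Theorems 3.1 and 3.2(a) prove (2). We record what (2) says in the different regimes.

**Corollary 3.1** *Uniformly for $\rho\ge1$ and $0<q\le1$,*
$$W(\rho,q)=\Theta\big(\rho+\Lambda_\varepsilon(\rho^2)\big).$$
*Moreover, let $\rho\to\infty$, with $q\in(0,1]$ allowed to depend on $\rho$.*

*(a) If $\varepsilon\rho/\ln\rho\to\infty$, in particular if $q<1$ is fixed, then $W=(1+o(1))\rho$.*

*(b) If $\varepsilon\rho/\ln\rho\to0$ and $\varepsilon\rho^2\to\infty$, then $W=(1+o(1))\,\varepsilon^{-1}\ln(\varepsilon\rho^2)$.*

*(c) If $\varepsilon\rho^2$ stays bounded, in particular if $q=1$, then $W=\Theta(\rho^2)$.*

*Proof* By concavity, $\Lambda_\varepsilon(s)\le\Lambda_\varepsilon(cs)\le c\Lambda_\varepsilon(s)$ for $c\ge1$. So the two sides of (2) are comparable when $q^2\ge1/2$. When $q^2<1/2$, we have $\Lambda_\varepsilon(\rho^2)\le\rho/\sqrt\varepsilon\le\sqrt2\rho$, and both sides have order $\rho$. This proves the first assertion, and (c) follows from it.

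In case (a), $\Lambda_\varepsilon(600\rho^2)=o(\rho)$, and (2) gives the claim.

In case (b), $q\to1$ and $\ln(1+c\varepsilon\rho^2)\sim\ln(\varepsilon\rho^2)$ for each fixed $c>0$. Also $\varepsilon\rho=o(\ln(\varepsilon\rho^2))$. This is clear when $\varepsilon\rho\le1$, and otherwise it follows from $\ln(\varepsilon\rho^2)\ge\ln\rho$. Now apply (2). □

The bounds (2) do not identify the leading constant in case (c), or when $\varepsilon\rho$ has the same order as $\ln\rho$.

## 4 Forward–Backward–Forward method

For $F:H\to H$ and $x_0\in C$, the FBF method is
$$y_n=P_C(x_n-\lambda F(x_n)),\qquad x_{n+1}=y_n-\lambda\big(F(y_n)-F(x_n)\big).$$
Theorem 4.1 of Trinh et al. (2022) bounds its termination index by $(1+q)\rho^2/(1-q)$. The tools of Sect. 2 give a bound that is linear in $\rho$.

**Theorem 4.1** *Let Assumption A hold, let $F$ be $L$-Lipschitz on all of $H$, and let $0<\lambda<1/L$. Put $\rho=\operatorname{dist}(x_0,C^*)/(\alpha\lambda)$. Then the FBF iterates satisfy $y_k\in C^*$ for every integer*
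$$k\ge\rho+\frac{\ln(1+44\rho^2)}{1-\lambda^2L^2}.$$

*Proof* Put $\varepsilon=1-q^2$ and $p=P_{C^*}(x_n)$. We have
$$x_n-x_{n+1}=F(y_n)+\big(x_n-F(x_n)-y_n\big),\qquad \|x_{n+1}-y_n\|\le q\|x_n-y_n\|.$$
Hence, by (3),
$$\begin{aligned}
\|x_n-p\|^2-\|x_{n+1}-p\|^2&=2\langle x_n-x_{n+1},y_n-p\rangle+\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2\\
&\ge2\langle F(y_n),y_n-p\rangle+\varepsilon\|x_n-y_n\|^2.
\end{aligned}$$
By Lemma 2.1, (7) holds for this method too. Taking $t=0$ shows that $\{d_n\}$ is nonincreasing.

Suppose that $y_k\notin C^*$. Since $\|y_k-P_{C^*}(x_k)\|\le2d_k$, Lemma 2.2 gives
$$1<d_k+\|x_k-y_k\|\le4d_k.$$
So $d_n>1/4$ for all $n\le k$. Inequality (7) with $t=\varepsilon/4$ then gives $d_n^2-d_{n+1}^2\ge\varepsilon/16$. Apply Lemma 2.3 with $\gamma=\varepsilon$ and $K=16/\varepsilon$, and note that $16e<44$. □

**Remark 4.1** The subgradient extragradient method uses the same $y_n$ and sets $x_{n+1}=P_{T_n}(x_n-\lambda F(y_n))$, where
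$$T_n=\{z\in H:\langle x_n-\lambda F(x_n)-y_n,z-y_n\rangle\le0\}\supseteq C.$$
The proof of Lemma 3.1 remains valid, because $p\in T_n$, and $x_{n+1}\in T_n$ gives $b\ge0$. Thus (7) holds, and Theorem 4.1 holds for this method with the same proof.

In contrast with Theorem 3.1, the critical step size must be excluded for FBF.

**Example 4.1** In $\mathbb C\times\mathbb R$, let
$$C=\{(w,h):|w|\le h/2\},\qquad F(w,h)=(iw,h+1).$$
The mapping $F$ is monotone and $1$-Lipschitz, and $C^*=\{0\}$ is weakly sharp with modulus $2/\sqrt5$. Take $\lambda=1$, write $x_n=(w_n,h_n)$, and put $s_n=\sqrt2|w_n|$. Then $x_n-F(x_n)=((1-i)w_n,-1)$. If $s_n>2$, we get
$$y_n=\frac{s_n-2}5\Big(\frac{(1-i)w_n}{s_n},\,2\Big)\ne0,\qquad w_{n+1}=iw_n\Big(1-\frac{2(s_n-2)}{5s_n}\Big).$$
Hence $s_{n+1}-2=\frac35(s_n-2)>0$. Starting from $x_0=(2,4)\in C$, neither $x_n$ nor $y_n$ is ever a solution.

## 5 Popov's method

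Given $x_0,y_0\in C$, Popov's method is
$$x_{n+1}=P_C(x_n-\lambda F(y_n)),\qquad y_{n+1}=P_C(x_{n+1}-\lambda F(y_n)).$$
Theorem 5.1 of Trinh et al. (2022) gives a quadratic termination bound for $\lambda<1/((1+\sqrt2)L)$. We obtain a linear bound for $\lambda<1/(2L)$. This step size range, and the type of recursion used below, appear in the convergence analysis of Hsieh et al. (2019).

**Theorem 5.1** *Let Assumption A hold and let $0<\lambda<1/(2L)$. Put*
$$R=\frac{\big(\operatorname{dist}(x_1,C^*)^2+\|x_1-y_0\|^2\big)^{1/2}}{\alpha\lambda}.$$
*Then Popov's iterates satisfy $x_k\in C^*$ for every integer*
$$k\ge2+R+\frac{2\ln(1+11R^2)}{1-4\lambda^2L^2}.$$

*Proof* Put $E_1=\|x_1-y_0\|$. For $n\ge1$, put
$$E_{n+1}=\|F(y_n)-F(y_{n-1})\|,\qquad r_n=\|x_n-y_n\|,\qquad a_n=(d_n^2+E_n^2)^{1/2}.$$
Nonexpansiveness of $P_C$ gives $\|x_n-y_{n-1}\|\le E_n$ for all $n\ge1$. Hence
$$E_{n+1}^2\le q^2(r_n+E_n)^2\le2q^2(r_n^2+E_n^2).$$
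Let $\gamma=(1-4q^2)/2$ and $t\in[0,1]$. Lemma 3.1 with $f=F(y_{n-1})$ and $p=P_{C^*}(x_n)$, together with Lemma 2.1, gives
$$\begin{aligned}
a_n^2-a_{n+1}^2&\ge2t(d_n-r_n)+r_n^2+E_n^2-2E_{n+1}^2\\
&\ge2t(d_n-r_n)+2\gamma(r_n^2+E_n^2)\\
&\ge2t(d_n+E_n)-t^2/\gamma\ \ge\ 2ta_n-t^2/\gamma.
\end{aligned}$$
Here we used $2\gamma u^2\ge2tu-t^2/(2\gamma)$ for $u=r_n$ and $u=E_n$. In particular, $\{a_n\}$ is nonincreasing.

Suppose that $k\ge2$ and $x_k\notin C^*$. Lemma 2.2 gives $1<d_{k-1}+qE_k\le2a_{k-1}$. Thus $a_n>1/2$ for $1\le n\le k-1$, and the choice $t=\gamma/2$ gives $a_n^2-a_{n+1}^2\ge\gamma/4$. Lemma 2.3, applied to $a_1,\dots,a_{k-1}$ with $K=4/\gamma$, yields
$$k-2<R+\gamma^{-1}\ln(1+4eR^2).$$
Since $4e<11$, the theorem follows. □

## 6 Numerical illustration

The bounds in this section are direct evaluations of (1) and (2).

**Example 6.1** Trinh et al. (2022) consider $C=[1,10]^3$ and $F(u,v,w)=(u,v,0)$, with $x_0=(10,10,5)$ and $\lambda=1/2$. Here $L=\alpha=1$ and $\rho=18\sqrt2$. The extragradient method reaches the solution set in 8 iterations. Estimate (1) guarantees this within 7777 iterations, and Theorem 3.1 guarantees it within 43.

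**Example 6.2** The table shows the effect of the step size for $\rho=10^6$. The bounds in (2) are rounded outwards.

| $\lambda L$ | Lower bound in (2) | Upper bound in (2) | Estimate (1), approximately |
|---|---|---|---|
| $1/2$ | $10^6$ | $10^6+45$ | $1.2\cdot10^{13}$ |
| $1-10^{-3}$ | $10^6$ | $1.014\cdot10^6$ | $6\cdot10^{15}$ |
| $1-10^{-7}$ | $1.4\cdot10^7$ | $9.5\cdot10^7$ | $6\cdot10^{19}$ |
| $1$ | $8.3\cdot10^7$ | $6.1\cdot10^{14}$ | not applicable |

In the first two rows the worst case is determined almost exactly. The third row shows the slowdown near the critical step size. In the last row both bounds in (2) have order $\rho^2$, but their absolute constants are far apart.
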